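# Marginal Longitudinal Nonparametric Regression With Growing Cluster Size: Efficiency of Smoothing Splines and the Optimal Working Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized least squares smoothing splines in the marginal longitudinal model, without assuming bounded cluster size or well-conditioned covariance matrices. We assume that the regression function is smooth, that the covariates have a common marginal density and regular dependence of finite range, that the degrees of freedom grow polynomially, and that no single observation dominates the fit. Under these conditions we find the asymptotically exact integrated squared bias and variance of the centered curve for a general working covariance. If the covariates are independent, or the regression function violates the natural boundary conditions, three comparisons follow at equal degrees of freedom. First, the true covariance asymptotically minimizes the mean squared error whenever the degrees of freedom are small relative to the effective rank of the precision matrix. Second, the optimal working covariance is in general obtained by shifting the eigenvalues of the true covariance and truncating them at zero. Third, the true covariance loses at most a factor $2q$ for a penalty of order $q\ge2$, and this factor is sharp.

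KEY WORDS: Clustered data; Generalized least squares; Large clusters; Longitudinal models; Random matrices; Smoothing splines; Working covariance.

Short title: Smoothing Splines With Growing Cluster Size

## 1 INTRODUCTION

This paper asks which working covariance minimizes the mean squared error (MSE) of a smoothing spline when the number of observations per subject may grow and their covariance may approach singularity.

Suppose that $m$ responses and time-varying covariates are recorded on each of $n$ subjects. Number the $N=nm$ observations subject by subject as $(X_a,Y_a)$, and write $\psi(\mathbf X)=\{\psi(X_1),\dots,\psi(X_N)\}^T$. The marginal model is
$$\mathbf Y=g(\mathbf X)+\varepsilon,\qquad E(\varepsilon\mid\mathbf X)=0,\qquad \operatorname{cov}(\varepsilon\mid\mathbf X)=V. \tag{1}$$
For a working covariance $U$ and an integer $q\ge2$, the smoothing spline $\hat g$ minimizes
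$$\{\mathbf Y-\psi(\mathbf X)\}^TU^{-1}\{\mathbf Y-\psi(\mathbf X)\}+\lambda J(\psi),\qquad J(\psi)=\int_0^1\{\psi^{(q)}\}^2. \tag{2}$$
The cubic spline has $q=2$. In the longitudinal case $V=I_n\otimes\Sigma$ and $U=I_n\otimes\Sigma_{work}$, but we do not need this structure. Both are nonrandom positive definite matrices that may change with $N$.

For fixed $m$, Lin and Carroll (2000) showed that conventional kernel estimators do best under working independence. Welsh, Lin and Carroll (2002) argued that splines behave differently, their variance being smallest under the true covariance when $\lambda$ is small enough. They conjectured that the bias is unaffected by the working covariance, which would extend the comparison to the MSE. They did not expect their results to apply when $m\to\infty$.

Lin, Wang, Welsh and Carroll (2004) related the spline to the kernel estimator of Wang (2003) and derived its pointwise bias and variance. They confirmed the variance comparison, but their bias depends on the working covariance, so no MSE comparison follows. Such comparisons were later obtained for other estimators: for regression splines by Zhu, Fung and He (2008), and for a local linear smoother by Chen, Fan and Jin (2008). These results concern bounded clusters. Growing clusters have been treated for regression splines by Ma (2012), and for random forests by Young and Bühlmann (2025), who assume well-conditioned covariances and diagonally dominant weights.

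Our results come in two parts. First, in Section 2, we obtain the integrated squared bias and variance of (2). We use the conditions on the covariates, smoothness and leverage stated there, with no bound on $m$ or on condition numbers. The formulas cover a regime in which the fixed-$m$ variance formula is wrong by a power of $N$.

Second, in Section 3, we optimize over the working covariance, for independent covariates or for functions that violate the natural boundary conditions. We prove the conjectured MSE optimality of the true covariance under an effective-rank condition. Without that condition, we identify the optimal working covariance and the largest possible loss from using the true one. Section 4 contains concluding remarks, and proofs are in the appendices.

Our formulas have the form known for ridge regression with correlated samples and Gaussian or linearly generated designs (Atanasov, Zavatone-Veth and Pehlevan, 2024; Moniri and Hassani, 2024). For independent observations, infinite-dimensional versions are given by Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). These results do not cover (2), in which all basis functions at an observation are determined by one scalar and an ill-conditioned matrix mixes the observations. Our proof uses the linearization and approximate Dyson equation method of random matrix theory; see Haagerup and Thorbjørnsen (2005) and, for sums of small independent matrices, Brailovskaya and van Handel (2024).

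## 2 Mean Squared Error: Theory

### 2.1 Preliminaries

Suppose that every $X_a$ has the same continuous positive density $f$ on $[0,1]$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(f)$, with norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$. Put $g_c=g-\int gf$, and define $\hat g_c$ similarly. We study
$$R_N=E(\|\hat g_c-g_c\|^2\mid\mathbf X)=\mathrm{ISB}+\mathrm{IV},$$
the sum of the conditional integrated squared bias and variance. The overall level is treated separately, because a random intercept can make it much harder to estimate than the rest of the curve.

Let $S$ be the self-adjoint operator on $\mathcal H$ with quadratic form $J$. Its $j$th eigenvalue is asymptotic to $c_fj^{2q}$ for some $c_f>0$ (see Speckman, 1985; the min-max principle extends this from smooth to continuous $f$). For $\mu>0$ define
$$D=(I+\mu S)^{-1},\qquad d=\operatorname{tr}D,\qquad \gamma=\operatorname{tr}(D^2)/d,\qquad \beta_0=(D-I)g_c .$$
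Here $d$ and $\beta_0$ are the degrees of freedom and the bias of the population version of an ordinary spline. As $\mu\to0$,
$$d\asymp\mu^{-1/(2q)},\qquad \gamma\to1-1/(2q). \tag{3}$$

We make the following assumptions, with constants that do not depend on $N$.

**(A1)** There are independent random elements $\xi_1,\dots,\xi_N$ and an integer $\ell\ge1$ such that $X_a$ is a function of $\{\xi_b:a-\ell\le b\le a\}$. The pairs $(X_a,X_b)$, $a\ne b$, have densities in a fixed compact subset of $L^2([0,1]^2)$. For some $c\in(0,1]$, we have $\operatorname{cov}\{\psi(\mathbf X)\}\ge c\|\psi\|^2I$ for all $\psi\in\mathcal H$.

**(A2)** The function $g$ is fixed, $J(g)<\infty$, and $\mu J(\beta_0)\le C\|\beta_0\|^2$ for $\mu\le1$.

Condition (A1) holds for independent covariates with any $m$. It also holds for fixed $m$ and independent subjects whose common joint density is square integrable and bounded away from zero. Condition (A2) holds whenever $g$ has $2q$ square-integrable derivatives (Appendix C).

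### 2.2 Calibrating the Smoothing Parameter

A given $\lambda$ produces different amounts of smoothing under different working covariances, so we need a common scale. Eliminating the intercept from (2) replaces $U^{-1}$ by
$$W=U^{-1}-U^{-1}\mathbf 1\mathbf 1^TU^{-1}/(\mathbf 1^TU^{-1}\mathbf 1).$$
Given $(U,\lambda)$, define $\mu$, $\delta$ and $M$ by
$$M=\delta W(I+\delta W)^{-1},\qquad \operatorname{tr}M=d,\qquad \lambda=\mu d/\delta. \tag{4}$$

For $N>q$ the solution is unique. Each $\mu$ with $d<N-1$ determines $\delta$ through the trace equation. As $\mu$ increases, $\delta$ decreases and $\mu d$ increases, so $\mu d/\delta$ increases from $0$ to $\infty$. We call $d$ the degrees of freedom of the fit.

Put
$$\kappa=\operatorname{tr}(M^2)/d,\qquad \nu=\operatorname{tr}(MVM)/d,\qquad \rho=\gamma/(1-\gamma\kappa).$$
The function $x\mapsto\delta x/(1+\delta x)$ is concave and vanishes at zero. Therefore
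$$\kappa\le\|M\|\le\min\{1,\ d/r(W)\},\qquad r(W)=\operatorname{tr}W/\|W\|, \tag{5}$$
where $r(W)$ is the effective rank of $W$.

Our next assumption says that no observation dominates the fit.

**(A3)** For a fixed $c_0>0$ and $\theta=N^{-c_0}$,
$$d^{-1}\le\theta,\qquad \max_aM_{aa}\le\theta,\qquad \max_a(MVM)_{aa}\le\theta\operatorname{tr}(MVM).$$

It holds for large $N$ in each of the following cases.

1. The model is longitudinal, $\Sigma$ and $\Sigma_{work}$ are arbitrary, and $N^{c_0}\le d\le nN^{-c_0}$. By symmetry among subjects, each diagonal entry of $M$ or $MVM$ is at most $1/n$ of the trace.
2. The model is longitudinal, $\Sigma$ and $\Sigma_{work}$ are circulant (for example exchangeable), $n\ge1$ is arbitrary, and $N^{c_0}\le d\le N^{1-c_0}$. Both diagonals are then constant.
3. The matrices $U$ and $V$ have bounded condition numbers, and $N^{c_1}\le d\le N^{1-c_1}$ for some $c_1>c_0$. The nonzero eigenvalues of $M$ are then of order $d/N$.

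### 2.3 Bias and Variance

Define operators on $\mathcal H$ by
$$\langle\psi,C_{ab}\chi\rangle=E\{\psi(X_a)\chi(X_b)\},\qquad \Gamma(A)=d^{-1}\sum_{a,b}A_{ab}C_{ab},\qquad Q=\Gamma(M)-I.$$
Let $\beta=(I+DQ)^{-1}\beta_0$; the inverse exists by Appendix A. Let $\omega=U^{-1}\mathbf 1/(\mathbf 1^TU^{-1}\mathbf 1)$.

**Theorem 1.** *Under (A1)–(A3), as $N\to\infty$,*
$$\mathrm{ISB}=\big[\|\beta\|^2+\rho\langle\beta,\Gamma(M^2)\beta\rangle\big]\{1+O_p(\theta^{1/5})\},\qquad \mathrm{IV}=\rho\nu\{1+O_p(\theta^{1/5})\}. \tag{6}$$
*If also $d|\omega|^2\le\theta$, then the integrated MSE of the whole curve satisfies*
$$E\Big\{\int(\hat g-g)^2f\;\Big|\;\mathbf X\Big\}=(R_N+\omega^TV\omega)\{1+o_p(1)\}. \tag{7}$$

The extra condition for (7) holds in cases 2 and 3.

For fixed $m$, $\Sigma$ and $\Sigma_{work}$, we have $\kappa\to0$, and the variance in (6) is asymptotic to
$$\gamma d\,\operatorname{tr}(WVW)/(\operatorname{tr}W)^2. \tag{8}$$
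This is the integrated form of the variance of Lin et al. (2004). In general two corrections are needed. The large eigenvalues of $W$ are capped, as in (4), and the error is inflated by $1/(1-\gamma\kappa)$.

The bias simplifies under one further condition.

**(A4)** Either the $X_a$ are independent, or $g_c$ is not in the domain of $S$.

For a function with $2q$ square-integrable derivatives, the second alternative means that at least one of the natural boundary conditions $g^{(j)}(0)=g^{(j)}(1)=0$, $q\le j<2q$, fails. Rice and Rosenblatt (1983) discuss the role of these conditions for independent data.

**Corollary 1.** *Under (A1)–(A4), with $B=\|\beta_0\|^2$,*
$$\mathrm{ISB}=\frac{B\{1+o_p(1)\}}{1-\gamma\kappa},\qquad R_N=\mathcal E(M)\{1+o_p(1)\},\qquad \mathcal E(M)=\frac{B+\gamma\nu}{1-\gamma\kappa}. \tag{9}$$

At given degrees of freedom, the working covariance thus affects the squared bias only through $\kappa$. When $\kappa\to0$ it has no first-order effect. This is the integrated version of the conjecture of Welsh et al. (2002).

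## 3 MSE Comparisons

### 3.1 The Optimal Working Covariance

Fix $d$, and hence $B$ and $\gamma$. Let $U_c$ and $V_c$ be the compressions of $U$ and $V$ to the contrast space $\mathbf 1^\perp$. On this space $W=U_c^{-1}$ and $M=\delta(U_c+\delta I)^{-1}$. As $U$ varies, $M$ therefore runs through a dense subset of
$$\mathcal M_d=\{M:\ 0\le M\le I,\ M\mathbf 1=0,\ \operatorname{tr}M=d\}.$$
Let $\mathcal E^*$ be the minimum of $\mathcal E$ over $\mathcal M_d$. A subscript $V$ marks quantities computed with $U=V$.

**Theorem 2.**

*(a) The unique minimizer of $\mathcal E$ is $M^*=\min\{I,\ c^*(V_c+\mathcal E^*I)^{-1}\}$ on $\mathbf 1^\perp$. The minimum is applied to eigenvalues, and $c^*$ is determined by $\operatorname{tr}M^*=d$. The corresponding working covariance is*
$$U_c\propto(V_c+\tau I)_+,\qquad \tau=\mathcal E^*-c^*, \tag{10}$$
*interpreted as a limit of positive definite matrices if it is singular.*

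*(b) For every $V$, we have $\mathcal E^*\ge(1-5\kappa_V)\,\mathcal E(M_V)$.*

*(c) For every $V$, we have $\mathcal E(M_V)\le\max\{3,\ (1-\gamma)^{-1}\}\,\mathcal E^*$.*

These bounds transfer to the risks of the estimators.

**Corollary 2.** *Assume (A1), (A2) and (A4). Let $R_N(V)$ and $R_N(U)$ be the risks of splines that use the true and a working covariance, have the same $d$, and both satisfy (A3).*

*(a) If $d/r(W_V)\to0$, then $R_N(V)/R_N(U)\le1+o_p(1)$.*

*(b) In all cases, $R_N(V)/R_N(U)\le2q+o_p(1)$. The constant $2q$ cannot be reduced, even for $U=I$.*

*Both upper bounds also hold for the risk in (7) if both fits satisfy $d|\omega|^2\le\theta$.*

In the longitudinal model, $\operatorname{tr}W_V\ge(n-1)\|V^{-1}\|$ and $\|W_V\|\le\|V^{-1}\|$, so $r(W_V)\ge n-1$. Part (a) therefore applies throughout case 1. There $m$ may grow like any power of $n$, and $\Sigma$ may approach singularity at any rate. Part (a) also applies throughout case 3, even with a single subject.

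### 3.2 An Example With Nearly Singular Covariance

Take a cubic spline, independent covariates, and a nonlinear $g$ with $g_c$ in the domain of $S$. Then $B\sim c_gd^{-8}$ for some $c_g>0$, and $\gamma\to3/4$. Let $n$ be fixed and $m\to\infty$, and let
$$\varepsilon_{ij}=b_i+e_{ij}-e_{i,j-1},\qquad e_{i0}=e_{im},$$
where the $b_i$ and $e_{i1},\dots,e_{im}$ are independent with unit variance. We use case 2 with $c_0<1/9$.

Apart from $n-1$ eigenvalues equal to $m$, the eigenvalues of $V_c$ are $4\sin^2(\pi j/m)$, $1\le j<m$, each repeated $n$ times. Riemann sums give $\delta_V\sim4d^2/N^2$ and
$$d^{-1}\operatorname{tr}\varphi(V_c/\delta_V)\to\pi^{-1}\int_{-\infty}^\infty\varphi(u^2)\,du \tag{11}$$
for continuous $\varphi$ with $|\varphi(x)|\le C/(1+x)$. Hence $\kappa_V\to1/2$, $\nu_V\sim\delta_V/2$, and
$$\mathcal E(M_V)\sim\tfrac85\big(c_gd^{-8}+\tfrac32d^2/N^2\big).$$

The best risk is of order $N^{-8/5}$ and is attained at $d\asymp N^{1/5}$. Under working independence $\nu\asymp d/N$, and the best risk is of order $N^{-8/9}$. Accounting for the covariance thus improves the rate. Formula (8) would give a variance of order $d/N^2$, which is too small by a factor of order $N^{1/5}$.

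Even so, the true covariance is not optimal. At its best $d$, we have $B\sim3\delta_V/32$ and $\mathcal E(M_V)\sim3\delta_V/4$. Among functions $0\le z\le1$ with $\int z=\pi$, the integral $\int z(u)^2(u^2+3/4)\,du$ has a unique minimizer, of the form $\min\{1,c'/(u^2+3/4)\}$. This differs from the profile $1/(1+u^2)$ of $M_V$. By (11), the corresponding $M\in\mathcal M_d$ has
$$\lim\{B+\gamma\nu+\gamma\kappa(3\delta_V/4)\}/\delta_V<3/4,$$
which is equivalent to $\lim\mathcal E(M)/\delta_V<3/4$. A shifted working covariance therefore beats the optimally tuned true covariance by a constant factor.

## 4 Discussion

Under (A1)–(A4), the advice to use the true covariance does not depend on the cluster size being bounded. It is asymptotically exact when the precision matrix has many more effective directions than the spline has degrees of freedom. Otherwise (10) is optimal, and the true covariance remains within a factor of four of it for cubic splines.

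The results have several limits. They concern integrated error, a common marginal density, and nonrandom $U$ and $\lambda$. We have not treated pointwise error, P-splines, estimated covariances or cross-validation. When the covariates are dependent and $g_c$ lies in the domain of $S$, Theorem 1 still applies, but $\beta$ may depend on $U$ and we make no optimality claim.

The factor $2q$ is sharp at equal degrees of freedom, and the example that attains it is dominated by bias. Section 3.2 shows that a loss can remain after optimal tuning. We have not determined its largest possible size.

## REFERENCES

- Atanasov, A., Zavatone-Veth, J. A. and Pehlevan, C. (2024), "Risk and Cross Validation in Ridge Regression With Correlated Samples," arXiv:2408.04607.
- Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.
- Brailovskaya, T. and van Handel, R. (2024), "Universality and Sharp Matrix Concentration Inequalities," *Geometric and Functional Analysis*, 34, 1734–1838.
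- Chen, K., Fan, J. and Jin, Z. (2008), "Design-adaptive Minimax Local Linear Regression for Longitudinal/Clustered Data," *Statistica Sinica*, 18, 515–534.
- Cheng, C. and Montanari, A. (2024), "Dimension Free Ridge Regression," *Annals of Statistics*, 52, 2879–2912.
- de la Peña, V. H. and Montgomery-Smith, S. J. (1995), "Decoupling Inequalities for the Tail Probabilities of Multivariate U-statistics," *Annals of Probability*, 23, 806–816.
- Haagerup, U. and Thorbjørnsen, S. (2005), "A New Application of Random Matrices: $\mathrm{Ext}(C^*_{red}(F_2))$ Is Not a Group," *Annals of Mathematics*, 162, 711–775.
- Lin, X. and Carroll, R. J. (2000), "Nonparametric Function Estimation for Clustered Data When the Predictor Is Measured Without/With Error," *Journal of the American Statistical Association*, 95, 520–534.
- Lin, X., Wang, N., Welsh, A. H. and Carroll, R. J. (2004), "Equivalent Kernels of Smoothing Splines in Nonparametric Regression for Clustered/Longitudinal Data," *Biometrika*, 91, 177–193.
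- Ma, S. (2012), "Two-step Spline Estimating Equations for Generalized Additive Partially Linear Models With Large Cluster Sizes," *Annals of Statistics*, 40, 2943–2972.
- Misiakiewicz, T. and Saeed, B. (2024), "A Non-asymptotic Theory of Kernel Ridge Regression: Deterministic Equivalents, Test Error, and GCV Estimator," arXiv:2403.08938.
- Moniri, B. and Hassani, H. (2024), "Asymptotics of Linear Regression With Linearly Dependent Data," arXiv:2412.03702.
- Rice, J. and Rosenblatt, M. (1983), "Smoothing Splines: Regression, Derivatives and Deconvolution," *Annals of Statistics*, 11, 141–156.
- Speckman, P. (1985), "Spline Smoothing and Optimal Rates of Convergence in Nonparametric Regression Models," *Annals of Statistics*, 13, 970–983.
- Tropp, J. A. (2015), "An Introduction to Matrix Concentration Inequalities," *Foundations and Trends in Machine Learning*, 8, 1–230.
- Wang, N. (2003), "Marginal Nonparametric Kernel Regression Accounting for Within-subject Correlation," *Biometrika*, 90, 43–52.
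- Welsh, A. H., Lin, X. and Carroll, R. J. (2002), "Marginal Longitudinal Nonparametric Regression: Locality and Efficiency of Spline and Kernel Methods," *Journal of the American Statistical Association*, 97, 482–493.
- Young, E. H. and Bühlmann, P. (2025), "Clustered Random Forests With Correlated Data for Optimal Estimation and Inference Under Potential Covariate Shift," arXiv:2503.12634.
- Zhu, Z., Fung, W. K. and He, X. (2008), "On the Asymptotics of Marginal Regression Splines With Longitudinal Data," *Biometrika*, 95, 907–917.

## Appendix A The Spline Equations and Their Stability

Constants depend only on $f$, $g$, $q$ and the fixed quantities in (A1)–(A3). An event is *negligible* if its probability is $O(N^{-k})$ for every $k$. We write $A\prec b$, or $A=O_\prec(b)$, if $\|A\|\le b(\log N)^C$ outside a negligible event. Such bounds pass to moments when $\|A\|$ and $1/b$ are surely bounded by powers of $N$. Transposes involve no complex conjugation, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

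We use three standard inequalities.

*Bernstein's inequality* (Tropp, 2015, Theorem 7.3.1, extended to Hilbert spaces by projection). Let $A_j$ be independent centered operators with $\|A_j\|\le R$. Suppose that $\sum EA_jA_j^T$ and $\sum EA_j^TA_j$ have norms at most $\sigma^2$ and traces at most $N^C\sigma^2$. Then $\sum A_j\prec\sigma+R$. This includes vectors. It applies to sums of functions of single $X_a$ after splitting the indices modulo $\ell+1$.

*Decoupling* (de la Peña and Montgomery-Smith, 1995). For independent $\eta_j$, an independent copy $(\eta_j')$ and Banach-valued functions $h_{jk}$,
$$P\Big\{\Big\|\sum_{j\ne k}h_{jk}(\eta_j,\eta_k)\Big\|\ge x\Big\}\le C\,P\Big\{C\Big\|\sum_{j\ne k}h_{jk}(\eta_j,\eta_k')\Big\|\ge x\Big\}.$$

*The Efron–Stein inequality* (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $F$ is a function of $\xi_1,\dots,\xi_N$ and $F_a$ does not depend on $\xi_a$, then $\operatorname{var}F\le\sum_aE|F-F_a|^2$.

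### A.1 A Linear System

By (A1), $C_{aa}=I$, $\|C_{ab}\|_F\le C$ for $a\ne b$, and $C_{ab}=0$ for $|a-b|>\ell$. Since $2|M_{ab}|\le M_{aa}+M_{bb}$, we get $\|Q\|_F\le C$. Also $\Gamma(M)\ge cI$, so
$$A_0:=I+D^{1/2}QD^{1/2}=I-D+D^{1/2}\Gamma(M)D^{1/2}\ge cI.$$
Thus $(I+DQ)^{-1}=I-D^{1/2}A_0^{-1}D^{1/2}Q$ exists and is uniformly bounded.

If $\psi=D^{1/2}y$, then $\|y\|^2=\|\psi\|^2+\mu J(\psi)$. Put $r=D^{-1/2}\beta_0$. Then $\beta=D^{1/2}A_0^{-1}r$, and (A2) gives
$$\|r\|\le C\|\beta_0\|\le C\|\beta\|. \tag{A.1}$$

Let $u_a$ be the $a$th column of $M^{1/2}$. Define $v_a\in\mathcal H$ by $\langle v_a,y\rangle=d^{-1/2}(D^{1/2}y)(X_a)$. The Sobolev inequality $\sup\psi^2\le C\mu^{-1/(2q)}\{\|\psi\|^2+\mu J(\psi)\}$ shows that $\|v_a\|\le C$. Moreover,
$$|u_a|^2\le\theta,\qquad Ev_a=0,\qquad Ev_av_b^T=d^{-1}D^{1/2}C_{ab}D^{1/2}.$$

Put $Z=\sum_au_av_a^T$ and $\hat g_c-g_c=D^{1/2}y$. Multiply the normal equations of (2) by $\delta/d$ and use $\delta W=M(I-M)^{-1}$. With $p=d^{-1/2}M^{1/2}\varepsilon$, they become
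$$Z^T(I-M)^{-1}(Zy-p)+(I-D)y=r.$$
Set $x=(I-M)^{-1}(Zy-p)+p$ and $w=d^{-1/2}M\varepsilon$. Then
$$\mathcal L\binom xy=\zeta,\qquad \mathcal L=\begin{pmatrix}-(I-M)&Z\\ Z^T&I-D\end{pmatrix},\qquad \zeta=\binom{M^{1/2}w}{r+\sum_aw_av_a}. \tag{A.2}$$
Hence, with $\mathcal D=0\oplus D$,
$$\|\hat g_c-g_c\|^2=\zeta^T\mathcal L^{-1}\mathcal D\mathcal L^{-1}\zeta. \tag{A.3}$$

### A.2 Invertibility

**Lemma 1.** $\mathcal L^{-1}\prec1$.

*Proof.* Let $T=(I+\mu'S)^{-1}$, where $\mu'\le1$ and $d'=\operatorname{tr}T\le N^2$. Define $Z_Ty=M^{1/2}(T^{1/2}y)(\mathbf X)$. We first show that
$$\begin{aligned}Z_T^TZ_T-EZ_T^TZ_T&\prec(dd')^{1/2}&&\text{if }d'\le d,\\ Z_TZ_T^T-EZ_TZ_T^T&\prec(dd')^{1/2}+\theta^{1/2}d'&&\text{if }d'\ge d.\end{aligned} \tag{A.4}$$

Divide the indices into runs of length $\ell$, colored cyclically with three colors. A quadratic expression in a sum of three terms equals the sum of its values at the three pairwise sums, minus its values at the three single terms. It therefore suffices to prove (A.4) with at least one color omitted.

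In that case $Z_T=\sum_jZ_j$, where the $Z_j$ are independent and centered, and each involves at most $2\ell$ observations. The Cauchy–Schwarz inequality within each $Z_j$ gives
$$\|Z_j\|_F^2\le C\theta d',\qquad \sum_jE\|Z_j\|_F^2\le Cdd',$$
$$\Big\|\sum_jEZ_jZ_j^T\Big\|\le Cd',\qquad \Big\|\sum_jEZ_j^TZ_j\Big\|\le Cd.$$
Since $\|M\|,\|T\|\le1$, it also shows that $\sum_jEZ_jAA^TZ_j^T$ and $\sum_jEZ_j^TAA^TZ_j$ have norms at most $C\|A\|_F^2$ for any fixed conformable $A$.

For an independent copy $Z'=\sum_jZ_j'$, Bernstein's inequality gives $\|Z'\|^2\prec d+d'$ and $\|Z'\|_F^2\prec dd'$. Condition on $Z'$. Apply Bernstein's inequality to $\sum_jZ_j^TZ'$ when $d'\le d$, and to $\sum_jZ_jZ'^T$ when $d'\ge d$. In both cases $\sigma^2\prec dd'$ and $R^2\prec\theta d'(d+d')$, so these sums obey the bounds in (A.4).

The diagonal terms, formed from $Z_j$ and $Z_j'$ or from $Z_j$ twice, are independent. After centering they have $R\le C\theta d'$ and $\sigma^2\le C\theta d'(d+d')$, so their sums obey the same bounds. Decoupling now proves (A.4).

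Take $d'=d/(\log N)^k$ with $k$ large. Since $EZ_T^TZ_T\ge cdT$, (A.4) gives $d^{-1}Z_T^TZ_T+I-T\ge(c/2)I$ outside a negligible event. Equivalently, for all $\psi\in\mathcal H$ with $J(\psi)<\infty$,
$$d^{-1}\psi(\mathbf X)^TM\psi(\mathbf X)+\mu'J(\psi)\ge(c/2)\{\|\psi\|^2+\mu'J(\psi)\}.$$
By (3), $1\le\mu'/\mu\prec1$. Therefore
$$Z^TZ+I-D\ge(\log N)^{-C}I. \tag{A.5}$$

Next take $d'=d(\log N)^k$. By (A1), $EZ_TZ_T^T\ge cd'M$, so (A.4) gives $Z_TZ_T^T/d'+I-M\ge(c/2)I$. Now $1\le\mu/\mu'\prec1$ and $D\ge(\mu'/\mu)T$. Therefore
$$ZZ^T+I-M\ge(\log N)^{-C}I. \tag{A.6}$$

Finally, suppose that $\mathcal L(x,y)=(z_1,z_2)$, where $\|(x,y)\|=1$ and $\|(z_1,z_2)\|=s\le1$. Then
$$x^T(I-M)x+y^T(I-D)y=y^Tz_2-x^Tz_1\le s. \tag{A.7}$$
Since $Zy=z_1+(I-M)x$ and $Z^Tx=z_2-(I-D)y$, we get $|Zy|^2+\|Z^Tx\|^2\le4s$. Adding (A.5) evaluated at $y$ to (A.6) evaluated at $x$ gives $5s\ge(\log N)^{-C}$. As $\mathcal L$ is self-adjoint, the lemma follows. ∎

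## Appendix B Asymptotic Bias and Variance

We first evaluate (A.3) for nonrandom $w$ and $r$.

**Lemma 2.** *Let $|w|\le1$, $\|r\|\le1$ and $\max_aw_a^2\le\theta$. Put $\beta=D^{1/2}A_0^{-1}r$ and*
$$\Psi=\|\beta\|^2+\rho\{|w|^2+\langle\beta,\Gamma(M^2)\beta\rangle\}.$$
*There is an event $\mathcal G$ with negligible complement such that*
$$E\big(1_{\mathcal G}\,|\zeta^T\mathcal L^{-1}\mathcal D\mathcal L^{-1}\zeta-\Psi|\big)\prec\theta^{1/4}.$$
*The bounds are uniform in $w$ and $r$.*

*Proof.* Bernstein's inequality gives $\zeta\prec1$. Let $\mathcal G$ be the event on which this bound and that of Lemma 1 hold. For $0\le t\le\theta^{1/4}$, put $\mathcal L_t=\mathcal L+t\mathcal D$ and $F(t)=\zeta^T\mathcal L_t^{-1}\zeta$. On $\mathcal G$, both $\mathcal L_t^{-1}$ and $F''(t)$ are $O_\prec(1)$, uniformly in $t$. The quantity to be evaluated is $-F'(0)$.

*Step 1: Enlarging the system.* Index the blocks of $\mathbb R\oplus\mathbb R^N\oplus\mathcal H$ by $0,1,2$. With $\mathrm i=\sqrt{-1}$, write
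$$H=\begin{pmatrix}-\mathrm i&\zeta^T\\ \zeta&\mathcal L_t\end{pmatrix}=H_0+\sum_aK_a,\qquad K_a=\hat u_a\hat v_a^T+\hat v_a\hat u_a^T,$$
where $H_0=EH$, $\hat u_a=(w_a,u_a,0)$ and $\hat v_a=(0,0,v_a)$. By block inversion, on $\mathcal G$,
$$H^{-1}=0\oplus\mathcal L_t^{-1}-\{\mathrm i+F(t)\}^{-1}zz^T,\qquad z=(1,-\mathcal L_t^{-1}\zeta). \tag{B.1}$$

Let $G=(H-\mathrm iN^{-1}I)^{-1}$ and $\bar G=EG$. Then $G\prec1$ and $G-H^{-1}\prec N^{-1}$. The sure bound $\|G\|\le N$ continues to hold when some $K_a$ are deleted, which justifies taking expectations below.

The operator $\hat M=\sum_a\hat u_a\hat u_a^T$ has norm at most $2$ and trace at most $d+1$. We have $\|K_a\|\le C\theta^{1/2}$, and
$$\sum_aK_a^2=\sum_a\|v_a\|^2\hat u_a\hat u_a^T+\sum_a|\hat u_a|^2\hat v_a\hat v_a^T\prec1. \tag{B.2}$$
Indeed, the first sum is at most $C\hat M$. The second has a bounded mean and summands of order $\theta$, so Bernstein's inequality applies. For fixed vectors $z$ and $z'$ we also have
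$$\sum_aE|z^TK_az'|^2\le Cd^{-1}\|z\|^2\|z'\|^2. \tag{B.3}$$

*Step 2: An equation for $\bar G$.* Let $T_a=\sum_{|b-a|\le\ell}K_b$. Let $G_a$ and $G_a'$ be obtained from $G$ by deleting the $K_b$ with $|b-a|\le\ell$ and $|b-a|\le2\ell$, respectively. Then $G_a$ is independent of $K_a$ and does not depend on $\xi_a$, while $G_a'$ is independent of $(K_a,T_a)$.

Use tildes for an independent copy of the sequence $(K_a)$, and put
$$\chi_a(z)=\sum_{|b-a|\le2\ell}(\|K_bz\|+\|\tilde K_bz\|).$$
By (B.2), $\sum_a\chi_a(z)^2\prec\|z\|^2$ simultaneously for all $z$. The resolvent identity gives
$$G_a-G\prec\theta^{1/2},\qquad G_a'-G\prec\theta^{1/2},\qquad (G_a'-G)y\prec\chi_a(Gy).$$
Consequently,
$$\begin{aligned}G_aT_aGy&=G_a'T_aG_a'y+O_\prec\{\theta^{1/2}\chi_a(Gy)\},\\ G\tilde T_aGy&=G_a'\tilde T_aG_a'y+O_\prec\{\theta^{1/2}\chi_a(Gy)\}.\end{aligned} \tag{B.4}$$
Note that $(K_a,T_a,G_a')$ and $(\tilde K_a,\tilde T_a,G_a')$ have the same distribution.

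Let $x$ and $y$ be fixed unit vectors. Since $G-G_a=-G_aT_aG$, the Efron–Stein inequality, (B.4) and (B.3) give
$$\operatorname{var}(x^TGy)\le C\sum_aE|x^TG\tilde T_aGy|^2+O_\prec(\theta)\prec\theta. \tag{B.5}$$

Similarly, $E(x^TK_aGy)=-E(x^TK_aG_aT_aGy)$. By (B.4), we may replace the right side by $-E(x^T\tilde K_aG\tilde T_aGy)$. The errors inside the expectations sum to at most $O_\prec\{\theta^{1/2}\sum_a\chi_a(x)\chi_a(Gy)\}=O_\prec(\theta^{1/2})$. Taking expectations in $(H-\mathrm iN^{-1}I)G=I$ therefore yields
$$H_0\bar G-E\{\mathcal S(G)G\}=I+O_\prec(\theta^{1/2}),\qquad \mathcal S(A)=\sum_{|a-b|\le\ell}E(K_aAK_b), \tag{B.6}$$
where $\mathcal S$ is a nonrandom linear map.

Expanding $K_aAK_b$ gives
$$\mathcal S(A)=d^{-1}\operatorname{tr}(DA_{22})\,\hat M+0\oplus0\oplus D^{1/2}\Gamma\{(\hat u_a^TA\hat u_b)_{ab}\}D^{1/2}+O(d^{-1/2}\|A\|). \tag{B.7}$$
The remainder has two sources.

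- For $a\ne b$, the coefficient of $\hat u_a\hat u_b^T$ is at most $d^{-1}\|A\|\|D^{1/2}\|_F\|C_{ab}\|_F\le Cd^{-1/2}\|A\|$. These coefficients form a banded matrix, and $\|\hat M\|\le2$.
- The mixed terms have the form $\hat u_a\hat u_b^TA^TE(\hat v_a\hat v_b^T)$, or the transposed form. Tested against unit vectors, with $x$ on the side of $\hat u_a$, their sum is at most $d^{-1}\|A\|\sum_{|a-b|\le\ell}|x^T\hat u_a||\hat u_b|\le Cd^{-1/2}\|A\|$.

The two leading terms of (B.7) are sums of bounded operators multiplied by forms $x^TAy$ in unit vectors, with bounded total weight. Thus (B.5) gives $E\|\mathcal S(G-\bar G)\|\prec\theta^{1/2}$, and we may replace $\mathcal S(G)$ by $\mathcal S(\bar G)$ in (B.6).

*Step 3: Solving the equation.* Define
$$P_1=-E\{1_{\mathcal G}(\mathcal L_t^{-1})_{11}\},\qquad P_2=E\{1_{\mathcal G}(\mathcal L_t^{-1})_{22}\}.$$
Both are $O_\prec(1)$. Both are positive semidefinite, by the identity in (A.7) applied to $\mathcal L_t$ with $z_2=0$ or $z_1=0$. Put
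$$\alpha=\operatorname{tr}(DP_2)/d,\qquad M'=M^{1/2}P_1M^{1/2},\qquad \alpha'=\operatorname{tr}M'/d,$$
and let $p_1=\alpha-1$ and $p_2=\alpha'+t-1$.

The last term of (B.1) has trace norm $O_\prec(1)$, so it changes the leading terms of (B.7) by $O_\prec(d^{-1})$. Hence
$$\bar H\bar G=I+O_\prec(\theta^{1/2}), \tag{B.8}$$
where
$$\bar H=\begin{pmatrix}-\mathrm i-\alpha|w|^2&-p_1w^TM^{1/2}&r^T\\ -p_1M^{1/2}w&-(I+p_1M)&0\\ r&0&I-D+tD+D^{1/2}\Gamma(M')D^{1/2}\end{pmatrix}.$$

Since $\|\Gamma(M')-\alpha'I\|_F\prec1$, the diagonal blocks of (B.8) give
$$(I+p_1M)P_1=I+E_1,\qquad (I+p_2D)P_2=I+E_2. \tag{B.9}$$
Each $E_j$ is the sum of an operator of norm $O_\prec(\theta^{1/2})$ and one of Hilbert–Schmidt norm $O_\prec(1)$. For any such error, even after multiplication by an $O_\prec(1)$ operator, the trace against $M/d$ or $D/d$ is $O_\prec(\theta^{1/2})$.

Taking these traces in (B.9) and using positivity gives
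$$\max(1,\alpha)\,\alpha'\ge1-o(1),\qquad \max(1,1+p_2)\,\alpha\ge1-o(1).$$
Thus $\alpha$, $\alpha'$ and their reciprocals are $O_\prec(1)$, and so are $(I+p_1M)^{-1}$ and $(I+p_2D)^{-1}$. Multiply (B.9) by these inverses and take the same traces. The result is
$$p_2=t-\kappa'p_1+O_\prec(\theta^{1/2}),\qquad p_1=-\gamma'p_2+O_\prec(\theta^{1/2}), \tag{B.10}$$
where $\kappa'=\operatorname{tr}\{M^2(I+p_1M)^{-1}\}/d$ and $\gamma'=\operatorname{tr}\{D^2(I+p_2D)^{-1}\}/d$.

We next show that this system is stable. Since $\alpha M(I+p_1M)^{-1}\le I$, we have $\alpha\kappa'\le1$. Also,
$$\alpha-\gamma'=d^{-1}\operatorname{tr}\{D(I-D)(I+p_2D)^{-1}\}+O_\prec(\theta^{1/2})\ge\frac{1-\gamma}{\max(1,1+p_2)}-O_\prec(\theta^{1/2}).$$
By (3), it follows that $1-\gamma'\kappa'\ge(\alpha-\gamma')/\alpha\ge(\log N)^{-C}$.

Now (B.10) gives $p_1,p_2\prec\theta^{1/4}$. Therefore $\kappa'-\kappa$ and $\gamma'-\gamma$ are $O_\prec(\theta^{1/4})$, and a second use of (B.10) gives
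$$p_1=-\rho t+O_\prec(\theta^{1/2}). \tag{B.11}$$

For any matrix $A$, the Cauchy–Schwarz inequality shows that
$$\|\Gamma(M^{1/2}AM^{1/2})\|\le d^{-1}\sum_{|a-b|\le\ell}|u_a^TAu_b|\le C\min(\|A\|,\ d^{-1/2}\|A\|_F).$$
Together with (B.9) and (B.11), this gives $\Gamma(M')=\Gamma(M)+\rho t\,\Gamma(M^2)+O_\prec(\theta^{1/2})$. The last diagonal block of $\bar H$ is therefore
$$A_0+tD^{1/2}\{I+\rho\Gamma(M^2)\}D^{1/2}+O_\prec(\theta^{1/2}).$$

*Step 4: Conclusion.* The two lower diagonal blocks of $\bar H$ are real and have bounded inverses. The Schur complement in position $(0,0)$ is $-\mathrm i-\bar F(t)$, where $\bar F(t)$ is real and
$$\bar F(t)=|w|^2+r^TA_0^{-1}r-t\Psi+O_\prec(\theta^{1/2}).$$
Hence $\|\bar H^{-1}\|\le C$, and (B.8) gives $\bar G_{00}=-\{\mathrm i+\bar F(t)\}^{-1}+O_\prec(\theta^{1/2})$. By (B.1) and (B.5),
$$E\{1_{\mathcal G}|F(t)-\bar F(t)|\}\prec\theta^{1/2}.$$
Apply this at $t=0$ and at $t=\theta^{1/4}$. On $\mathcal G$ we have $-F'(0)=\{F(0)-F(t)\}/t+O_\prec(t)$, and the lemma follows. ∎

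*Proof of Theorem 1.* The conditional bias solves (A.2) with $w=0$. Lemma 2, homogeneity and (A.1) give the first formula in (6).

For the variance, take $r=0$. Since IV depends on the error distribution only through $V$, we may take $\varepsilon$ to be Gaussian and independent of $\mathbf X$. Then $E|w|^2=\nu$, and $Ew_a^2\le\theta\nu$ by (A3). Outside a negligible event, $w/(\nu^{1/2}\log N)$ satisfies the conditions of Lemma 2, which we apply conditionally on $w$.

Let $\mathcal G_0$ be the event of Lemma 1, which depends only on $\mathbf X$. On $\mathcal G_0$, the quantity (A.3) is at most $N^2|w|^2$, so negligible events contribute $O(N^{-k}\nu)$ to its expectation, for every $k$. Thus
$$E(1_{\mathcal G_0}|\mathrm{IV}-\rho\nu|)\prec\theta^{1/4}\nu.$$
Since $\rho$ is bounded away from zero, Markov's inequality completes the proof of (6).

For (7), the equation for the intercept gives
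$$\int(\hat g-g)f=\omega^T\varepsilon-d^{1/2}\Big\langle\sum_a\omega_av_a,\ y\Big\rangle.$$
We have $\sum_a\omega_av_a\prec|\omega|$, $\|y\|\le\|\mathcal L^{-1}\|\|\zeta\|$ and $E\|\zeta\|^2\le C(\|r\|^2+\nu)$. When $d|\omega|^2\le\theta$, the second term therefore has conditional mean square $o_p(R_N)$, by (A.1) and (6). The first has mean square $\omega^TV\omega$. The Cauchy–Schwarz inequality bounds the cross term, and (7) follows. ∎

## Appendix C Bias Comparisons and the Optimal Working Covariance

*Verification of (A2).* Let $g^{(2q)}$ be square integrable. If $g$ is a polynomial of degree less than $q$, then $\beta_0=0$. Otherwise $g_c$ has a nonzero coefficient at some positive eigenvalue of $S$, so $\|\beta_0\|\ge c'\mu$ for $\mu\le1$.

The Euler equation for $Dg_c$ is $\mu(-1)^q(\beta_0+g)^{(2q)}=-f\beta_0$. Hence $\mu\|\beta_0^{(2q)}\|\le C\|\beta_0\|$. The interpolation inequality $\mu^{1/2}\|\psi^{(q)}\|\le C(\|\psi\|+\mu\|\psi^{(2q)}\|)$ now gives (A2).

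*Proof of Corollary 1.* For independent covariates, $Q=0$ and $\Gamma(M^2)=\kappa I$. Then (9) follows from $1+\rho\kappa=1/(1-\gamma\kappa)$.

Suppose instead that $g_c$ is not in the domain of $S$. By monotone convergence in the eigenbasis of $S$, we have $\|\beta_0\|/\mu\to\infty$, while each fixed coefficient of $\beta_0$ is $O(\mu)$. Thus $\beta_0/\|\beta_0\|$ tends weakly to zero.

The $C_{ab}$ with $a\ne b$ lie in a fixed compact set of Hilbert–Schmidt operators, so $\max_{a\ne b}\|C_{ab}\beta_0\|=o(\|\beta_0\|)$. It follows that $Q\beta_0$ and $\{\Gamma(M^2)-\kappa I\}\beta_0$ are $o(\|\beta_0\|)$. Hence $\beta-\beta_0=-(I+DQ)^{-1}DQ\beta_0=o(\|\beta_0\|)$, and (6) again gives (9). ∎

*Proof of Theorem 2.* Work in an eigenbasis of $V_c$. If $z_j\in[0,1]$ are the diagonal entries of $M$ in this basis, then $\sum_jz_j=d$ and $(M^2)_{jj}\ge z_j^2$.

(a) The minimum exists by compactness, since $\gamma\kappa\le\gamma<1$. For $M\in\mathcal M_d$,
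$$B+\gamma d^{-1}\operatorname{tr}\{M^2(V_c+\mathcal E^*I)\}\ge\mathcal E^*,$$
with equality exactly at the minimizers of $\mathcal E$. These therefore minimize the strictly convex function on the left. Its minimizer is unique and diagonal, and the Kuhn–Tucker conditions give $M^*$. Finally, $U_c\propto(M^*)^{-1}-I$, which is (10).

(b) Dividing $V$ and $B$ by $\delta_V$, we may assume that $\delta_V=1$. Let $x_j$ be the eigenvalues of $V_c$, so that $p_j=1/(1+x_j)$ are those of $M_V$. For $p=1/(1+x)$ and $0\le z\le1$,
$$xz^2\ge2z-p-4p^2. \tag{C.1}$$
Indeed, if $p\le1/2$, then $2z-xz^2\le1/x\le p+2p^2$. If $p>1/2$, then $2z-xz^2\le3-1/p\le p+4p^2$.

Summing (C.1) gives $\nu\ge1-4\kappa_V$ for every $M\in\mathcal M_d$. Hence $\mathcal E^*\ge(1-4\kappa_V)(B+\gamma)$. Since $\nu_V=1-\kappa_V$, we also have $\mathcal E(M_V)\le(B+\gamma)/(1-\kappa_V)$. These two bounds prove (b) when $\kappa_V\le1/5$, and (b) is trivial otherwise.

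(c) Keep $\delta_V=1$. The Cauchy–Schwarz inequality gives $d^2\le\operatorname{tr}\{M^2(V_c+I)\}\operatorname{tr}M_V$. That is, $\nu+\kappa\ge1$, with equality at $M_V$. Therefore
$$\mathcal E(M)\ge h(\nu),\qquad \mathcal E(M_V)=h(\nu_V),\qquad h(s)=\frac{B+\gamma s}{1-\gamma+\gamma s}.$$

If $B\ge1-\gamma$, then $\mathcal E(M_V)\le B/(1-\gamma)$ and $\mathcal E(M)\ge B$, which suffices.

If $B<1-\gamma$, then $h$ is increasing and $h(3s)\le3h(s)$, so it is enough to show that $\nu_V\le3\nu$. This follows by summing
$$xp^2\le3xz^2+2(p-z),\qquad 0\le z\le1. \tag{C.2}$$
To prove (C.2), write the right side minus the left as $3xz^2-2z+p+p^2$. Its discriminant is $4-12(1-p^2)$, which is negative for $p\le3/4$. For $p>3/4$, it decreases on $[0,1]$, and its value at $z=1$ is $(1-p)(3/p-2-p)\ge0$. ∎

*Proof of Corollary 2.* The upper bounds follow from Corollary 1, Theorem 2, (3) and (5). They extend to (7) because, subject to $\omega^T\mathbf 1=1$, the variance $\omega^TV\omega$ is minimized by the weights obtained from $U=V$.

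For sharpness, take $n=1$, $d=N^{1/2}$, independent covariates, and a smooth $g$ that is not a polynomial of degree less than $q$. Let $\Pi$ be a real circulant orthogonal projection with $\Pi\mathbf 1=0$ and rank $k\in(d,d+2]$. Put
$$V=\sigma^2(I-\Pi)+\sigma^4\Pi,\qquad U=I.$$
Both fits satisfy (A3), by case 2.

For fixed $N$, as $\sigma\to0$, we have $M_V\to(d/k)\Pi$, and $\nu\to0$ for both fits. Working independence has $\kappa=d/(N-1)$. The ratio of the two values of $\mathcal E$ therefore tends to
$$\frac{1-\gamma d/(N-1)}{1-\gamma d/k}.$$
By (3), this converges to $2q$ as $N\to\infty$. Taking $\sigma=\sigma_N$ small enough and applying Corollary 1 gives $R_N(V)/R_N(I)\to2q$ in probability. ∎
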